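# Progressive Sharpening without Anomaly Points: Output Layer Norm and Sharpness in Linear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Wang and Li explain progressive sharpening in two steps: the output layer norm grows, and the sharpness (the top eigenvalue of the Gram matrix) follows it. They treat both steps as approximations, and call the times at which the second one fails anomaly points. This paper asks which initializations make the mechanism exact on every dataset. For scalar-output linear networks of any depth, started with isometric layers and zero output, we prove that gradient flow strictly increases both quantities at all times. We also bound the ratio of their growth rates from above and below, and both bounds are optimal. No condition on the data spectrum or the initialization scale is needed. For two layers we prove a converse: any anisotropy in the initial hidden layer breaks each step on some dataset. Finally, for two-layer gradient descent from a zero hidden layer, under a mild scale condition, both quantities increase at every iteration after the first until the sharpness exceeds 1/(step size). This threshold is optimal.

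## 1 Introduction

During full-batch training, the sharpness of a neural network usually rises until it reaches the stability limit $2/\eta$, where $\eta$ is the step size (Cohen et al. [1]). This rise is called progressive sharpening. It brings the training to the edge of stability (EOS), and theories of EOS often take it as a hypothesis.

Li, Wang and Li [2] proposed a mechanism for it. Let $A$ be the output layer, $F$ the prediction vector and $D=F-Y$ the residual. Under gradient flow,
$$\frac{d}{dt}\|A\|^2=-\frac4nD^\top F. \tag{1}$$
Thus $\|A\|$ grows while $D$ is inside the ball $\mathbb B$ whose diameter joins $0$ to $-Y$. The mechanism consists of two claims: the residual stays in $\mathbb B$, and the sharpness moves in the same direction as $\|A\|$.

In their general analysis, the first claim is derived from a condition that the eigenvectors of the Gram matrix rotate slowly. They report that this condition fails for the small eigenvalues. The second claim is assumed, and their experiments show occasional exceptions, the *anomaly points*.

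We ask: **for which initializations are both claims true at all times and on every dataset?** One might expect that this requires an almost constant kernel. Otherwise the eigenvectors rotate, and the quickly learned coordinates overshoot their targets and pull the norm down. We show that in linear networks the deciding property is isotropy, however far the kernel moves.

### 1.1 Our Contributions

(Section 3) We consider gradient flow on linear networks of any depth, from an isometric initialization with zero output. We prove that the residual never leaves $\mathbb B$ and that the sharpness is strictly increasing. We also determine the optimal range for its slope as a function of the output layer norm.

(Section 4.1) For two-layer networks with zero initial output, we prove that three properties are equivalent: isotropy of the initial hidden layer, monotone sharpness on all datasets, and confinement to $\mathbb B$ on all datasets.

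(Section 4.2) For two-layer gradient descent (GD) from a zero hidden layer, we prove step-by-step sharpening up to the optimal threshold $1/\eta$. With standardized inputs and the scaling of [2], this holds at every width, including width one.

### 1.2 Related work

**Progressive sharpening.** The closest result is Theorem 1 of Li, Wang and Li [2], for GD on two-layer linear networks. It requires width $\Omega(n^2/\lambda_{\min}^2)$, where $\lambda_{\min}$ is the least nonzero eigenvalue of $X^\top X$. It also requires conditions on the eigenvalue ratios and on the labels. The proof follows the Gram matrix along one fixed direction, and stops at a small positive loss or at the level $1/\eta$.

Damian et al. [3] assume progressive sharpening, and Agarwala et al. [4] establish it at initialization in a quadratic model. Trajectory results are known in minimal examples: one data point (Kalra et al. [5]), two input coordinates (Liu et al. [6]), and a small ReLU classifier (Nguyen et al. [7]). For general data, Marion and Chizat [8] and Yoo et al. [9] bound the sharpness at the end of training. We know of no earlier proof of monotone sharpness along the whole trajectory for arbitrary data.

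**Dynamics of linear networks.** Our reduction to one vector equation (Lemma 3.1) is built from known ideas. The conservation laws are those of Arora et al. [10] and Du et al. [11]. Kernels of the form identity plus rank one appear in [10], in Azulay et al. [12] and in Kunin et al. [13]. Watanabe et al. [14] use the nearly balanced version of our rescaled predictor and time change to derive scaling laws. Lemma 3.2 is a form of Chebyshev's sum inequality. The new ingredients are an ordering of the growth rates of the modes and the monotonicity arguments based on it.

## 2 Preliminaries

**Notations:** The inputs are the columns of $X\in\mathbb R^{d\times n}$, and the labels form $Y\in\mathbb R^n$. The network is
$$f(x)=A^\top W_k\cdots W_1x=\beta^\top x,\qquad k\ge1.$$
A constant output factor, such as $1/\sqrt m$ at width $m$, is absorbed into $X$. We write $F=X^\top\beta$, $D=F-Y$ and $\mathcal L=\|D\|^2/n$. We assume $XY\ne0$, since otherwise a network with $\beta(0)=0$ never moves. Let $\beta^*$ be the least squares solution of minimum norm, and put
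$$\Sigma=\tfrac2nXX^\top,\qquad h=\Sigma(\beta^*-\beta)=-\tfrac2nXD.$$

**Gram matrix and sharpness:** Let $\theta$ collect all weights, and let $K=\frac{\partial\beta}{\partial\theta}\frac{\partial\beta}{\partial\theta}^{\top}$. The Gram matrix (NTK) is $M=\frac2nX^\top KX$. As in [2], the sharpness is
$$\Lambda=\lambda_{\max}(M)=\lambda_{\max}(\Sigma K).$$
Gradient flow satisfies $\dot\beta=Kh$. It exists for all time because $\int\|\dot\theta\|^2dt\le\mathcal L(0)$.

**Modes:** Write $\beta^*=\sum_{i=1}^r\beta_i^*e_i$ as the sum of its nonzero projections onto the eigenspaces of $\Sigma$. Here $\|e_i\|=1$, $\beta_i^*>0$, and the corresponding eigenvalues are $\lambda_1>\dots>\lambda_r>0$. Let $E$ be the span of the $e_i$.

Suppose $\kappa>0$ and $w=\sum_iw_ie_i$ with all $w_i>0$. The matrix $\Sigma(I+\kappa ww^\top)$ equals $\Sigma$ on $E^\perp$. On $E$, its eigenvalues are the $r$ distinct roots $x$ of
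$$\kappa\sum_iw_i^2\frac{\lambda_i}{x-\lambda_i}=1, \tag{2}$$
with eigenvectors $\big(\lambda_iw_i/(x-\lambda_i)\big)_i$. The largest root $\nu$ exceeds $\lambda_1$, and
$$\lambda_{\max}\big(\Sigma(I+\kappa ww^\top)\big)=\max\{\nu,\|\Sigma\|\},\qquad \nu\ge(1+\kappa\|w\|^2)\,\bar\lambda, \tag{3}$$
where $\bar\lambda=w^\top\Sigma w/\|w\|^2$. The lower bound is the Rayleigh quotient of $(I+\kappa ww^\top)^{1/2}\Sigma(I+\kappa ww^\top)^{1/2}$ at $w$.

**Binary labels:** We specify gradient flow examples by the pair $(\Sigma,\beta^*)$. All of them can be realized with labels $\pm1$. Scaling $\Sigma$ only rescales time and $\Lambda$, so we may suppose $\beta^{*\top}\Sigma\beta^*\le2$. Take $n=d+1$ and any $Y\in\{\pm1\}^n$. Choose $U\in\mathbb R^{n\times d}$ with orthonormal columns and $U^\top Y=\sqrt{n/2}\,\Sigma^{1/2}\beta^*$, and set $X=\sqrt{n/2}\,\Sigma^{1/2}U^\top$.

## 3 An All-time Analysis of Gradient Flow

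### 3.1 The Output Layer Norm and the Sharpness

We make one assumption, and it concerns only time zero.

**Assumption 3.1** (Isometric initialization with zero output). One of the following holds.

(i) $W_l(0)^\top W_l(0)=\omega_lI$ for all $l$, and $W_k(0)^\top A(0)=0$. The numbers $c_l=\omega_l$ for $l<k$ and $c_k=\omega_k+\|A(0)\|^2$ are positive.

(ii) All hidden layers have width one, $W_1(0)=0$, and the remaining $k$ scalar weights are nonzero. We denote their squares by $c_1,\dots,c_k$.

Case (i) contains the symmetric initialization of [2], for which $k=1$ and $c_1=m+m/d$. It also contains orthogonal hidden layers with a zero output layer, and two-layer networks of any width with $W_1(0)=0$ and $A(0)\neq0$. Case (ii) is the architecture of [9], started from a zero first layer.

Let $a(t)=\|A(t)\|^2-\|A(0)\|^2$, and define the following functions of $a$:
$$\psi=\prod_{l=1}^k(c_l+a)^{1/2},\qquad \kappa=\sum_{l=1}^k\frac1{c_l+a},\qquad \mu=a\kappa.$$
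Both $\psi$ and $\mu$ are increasing, and neither involves the data.

**Theorem 1.** *Under Assumption 3.1, gradient flow has the following properties on every dataset.*

1. *$D(t)^\top F(t)<0$ for all $t>0$. Hence $\|A(t)\|$ is strictly increasing.*
2. *$\Lambda/(1+\mu)$ is strictly increasing in $t$. Hence $\Lambda(t)$ is strictly increasing.*
3. *$\Lambda/\big(\psi^2(1+\mu)\big)$ is nonincreasing in $t$.*

In particular, there are no anomaly points. We can use $a$ as the time variable, and wherever the derivative exists,
$$\frac{d}{da}\log(1+\mu)\ \le\ \frac{d\log\Lambda}{da}\ \le\ \frac d{da}\log\big(\psi^2(1+\mu)\big). \tag{4}$$
For two layers, with $c=c_1$, this reads
$$\frac{c}{(c+a)(c+2a)}\ \le\ \frac{d\log\Lambda}{d\|A\|^2}\ \le\ \frac2{c+2a}.$$

**Proposition 3.1.** *Both bounds in (4) are optimal, for every depth and all $c_l>0$. The upper bound is an equality when $\Sigma$ is a multiple of $I$. If $d\ge2$, then for every $a_0>0$ there are datasets on which the gap in the lower bound is arbitrarily small at values of $a$ arbitrarily close to $a_0$.*

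Monotonicity also reduces the question of whether the flow reaches the stability limit to a computation at its endpoint.

**Corollary 3.1.** *Let $a_\infty$ be the positive root of $a\prod_l(c_l+a)=\|\beta^*\|^2$. Then*
$$\sup_t\Lambda(t)=\Lambda_\infty:=\lambda_{\max}\Big(\Sigma\big(\psi(a_\infty)^2I+\kappa(a_\infty)\beta^*\beta^{*\top}\big)\Big).$$
*A level $2/\eta>\Lambda(0)$ is reached exactly once if $2/\eta<\Lambda_\infty$, and never otherwise.*

The ratio $\Lambda_\infty/\Lambda(0)$ is at least $\prod_l(1+a_\infty/c_l)$, which diverges as the initialization shrinks. So these results are not confined to the NTK regime.

### 3.2 Detailed Analysis

We describe the argument here and give the proofs in Appendix A. The first lemma reduces the network to one vector.

**Lemma 3.1.** *Under Assumption 3.1, there is a smooth path $w(t)\in\mathbb R^d$ with $w(0)=0$ and*
$$\|w\|^2=a,\qquad\beta=\psi w,\qquad K=\psi^2(I+\kappa ww^\top),\qquad\dot w=\psi h.$$

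Change time to $s=\int_0^t\psi^2dt$, which ranges over $[0,\infty)$ because $\psi\ge\psi(0)>0$. A prime denotes $d/ds$. The path stays in $E$, and its coordinates satisfy
$$w_i'=\lambda_i(\beta_i^*/\psi-w_i). \tag{5}$$
Hence $w_i>0$ for $s>0$. For a sequence $g=(g_i)$, write $\langle g\rangle=\kappa\sum_iw_i^2g_i$, so that $\langle1\rangle=\mu$. Define
$$\rho_i=\frac{w_i'}{w_i},\qquad\gamma=\frac{\psi'}\psi=\frac{\kappa a'}2=\langle\rho\rangle,\qquad\phi_i=\frac{\lambda_i}{\nu-\lambda_i},\qquad T=\langle\lambda(\rho+\gamma)\rangle.$$
Equation (2) says that $\langle\phi\rangle=1$.

The growth rate $\rho_i$ is negative exactly when the $i$-th coordinate of $\beta$ has overshot its target. This does happen, for instance in the example used for Proposition 3.1. So $\gamma$ cannot be shown to be positive term by term. We use a weaker property, and call a sequence *ordered* if its positive parts satisfy $(\rho_1)_+\le\dots\le(\rho_r)_+$.

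**Lemma 3.2.** *Let $m_i>0$, and let $\rho$ be an ordered sequence whose weighted mean $\bar\rho=\sum m_i\rho_i/\sum m_i$ is nonnegative. If $g_1\ge\dots\ge g_r$, then $\sum m_ig_i\rho_i\le\bar\rho\sum m_ig_i$.*

**Lemma 3.3.** *If $\gamma\ge0$ on $(0,s]$, then $\rho(s)$ is ordered. Moreover, $T\le\nu\gamma$ and $\langle\phi\rho\rangle\le\gamma/\mu$ at time $s$.*

Lemma 3.3 says that the modes which pull the norm down are always faster than those which push it up. Their effect therefore fades first. To make this precise, we show that $\gamma$ would have a positive derivative at its first zero, which is impossible. We then apply the same argument to the growth rate of $\Lambda/(1+\mu)$.

## 4 A Finer Analysis for 2-Layer Linear NN

In this section $k=1$ and $W=W_1$. The proofs are in Appendix B.

### 4.1 Isotropy Is Necessary

**Theorem 2.** *Suppose $W(0)^\top A(0)=0$ and $K_0=\|A(0)\|^2I+W(0)^\top W(0)$ is positive definite. For gradient flow, the following are equivalent.*

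- *(a) $W(0)^\top W(0)$ is a multiple of the identity.*
- *(b) On every dataset, $\Lambda(t)$ is nondecreasing.*
- *(c) On every dataset, $D(t)^\top F(t)\le0$ for all $t$.*

*If (a) fails, there is a dataset and a time at which $\|A\|$ increases while $\Lambda$ decreases. There is also a dataset on which $D^\top F>0$ for all large $t$.*

This answers our question for two layers. It also shows that anomaly points can occur without nonlinearity, depth or a finite step size.

### 4.2 Gradient Descent

**Theorem 3.** *Run GD with step size $\eta$ from $W(0)=0$, and suppose $\|A(0)\|^2\ge2\eta\mathcal L(0)$. If $\Lambda(t)\le1/\eta$ for all $t\le t_0$, then for $1\le t\le t_0$,*
$$D(t)^\top F(t)<0,\qquad\|A(t+1)\|>\|A(t)\|,\qquad\Lambda(t+1)>\Lambda(t).$$

Consider the scaling of [2], with output factor $1/\sqrt m$, $\|A(0)\|^2=m$ and labels $\pm1$. The scale condition is then $m\ge2\eta$. If the input coordinates have unit mean square, then $\Lambda(0)\ge2$, so $\Lambda(0)\le1/\eta$ already gives $2\eta\le1$. In that case the theorem applies at every width.

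The proof shows that GD preserves the ordering of growth rates. It then uses the top eigenvector at time $t$ as a test vector at times $t-1$ and $t+1$.

**Proposition 4.1.** *For any $C>1$, Theorem 3 becomes false if $1/\eta$ is replaced by $C/\eta$. Both the norm and the sharpness can then decrease.*

## 5 Discussions and Open Problems

Our results concern linear networks with one output and the squared loss. They use the Gram matrix definition of sharpness. The full Hessian has an extra term proportional to the residual, and we make no claim about its monotonicity. We also do not analyze the oscillating phases of EOS.

Theorem 1 covers the symmetric initialization of [2], but Theorem 3 does not. A discrete step breaks the conservation law behind Lemma 3.1 when $W(0)\ne0$. It remains open whether the discrete statement holds for that initialization without large width, and whether it holds for deeper networks. It would also be interesting to know whether every nonzero eigenvalue of $M(t)$ increases under Assumption 3.1.

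## References

[1] J. Cohen, S. Kaur, Y. Li, J. Z. Kolter, A. Talwalkar. Gradient descent on neural networks typically occurs at the edge of stability. ICLR 2021.

[2] Z. Li, Z. Wang, J. Li. Analyzing sharpness along GD trajectory: progressive sharpening and edge of stability. NeurIPS 2022. arXiv:2207.12678.

[3] A. Damian, E. Nichani, J. D. Lee. Self-stabilization: the implicit bias of gradient descent at the edge of stability. ICLR 2023.

[4] A. Agarwala, F. Pedregosa, J. Pennington. Second-order regression models exhibit progressive sharpening to the edge of stability. ICML 2023.

[5] D. S. Kalra, T. He, M. Barkeshli. Universal sharpness dynamics in neural network training: fixed point analysis, edge of stability, and route to chaos. ICLR 2025.

[6] L. Liu, Z. Zhang, S. Du, T. Zhao. A minimalist example of edge-of-stability and progressive sharpening. arXiv:2503.02809.

[7] Q. Nguyen, R. Yadav, P. Mody, M. Schmidt. A minimal ReLU classifier on non-linearly separable data: convergence and implicit bias at and beyond the edge of stability. arXiv:2610.23007.

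[8] P. Marion, L. Chizat. Deep linear networks for regression are implicitly regularized towards flat minima. arXiv:2405.13456.

[9] G. Yoo, M. Song, C. Yun. Understanding sharpness dynamics in NN training with a minimalist example: the effects of dataset difficulty, depth, stochasticity, and more. ICML 2025.

[10] S. Arora, N. Cohen, E. Hazan. On the optimization of deep networks: implicit acceleration by overparameterization. ICML 2018.

[11] S. Du, W. Hu, J. D. Lee. Algorithmic regularization in learning deep homogeneous models: layers are automatically balanced. NeurIPS 2018.

[12] S. Azulay et al. On the implicit bias of initialization shape: beyond infinitesimal mirror descent. ICML 2021.

[13] D. Kunin et al. Get rich quick: exact solutions reveal how unbalanced initializations promote rapid feature learning. NeurIPS 2024.

[14] T. Watanabe, R. Karakida, J. Teramae. Depth improves training-time scaling for difficult tasks in deep linear networks. arXiv:2610.35514.

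## A Proofs for Section 3

### A.1 Proof of Lemma 3.1

In case (ii), each squared scalar weight minus $\|W_1\|^2$ is conserved, so the scalar weights keep their signs. Take $w=\pm W_1^\top$, with the sign of their product. The four formulas follow directly. We now treat case (i).

**Reduction to square layers.** Put $E_0=\mathbb R^d$, $E_l=W_l(0)E_{l-1}$ for $l<k$, and $E_k=W_k(0)E_{k-1}+\mathbb RA(0)$. Initially $A\in E_k$, and each $W_l$ maps $E_{l-1}$ into $E_l$ and $E_{l-1}^\perp$ into $E_l^\perp$.

For weights with this block structure, the gradient in $W_l$ has the form $xx'^\top$ with $x\in E_l$ and $x'\in E_{l-1}$. The gradient in $A$ lies in $E_k$. So the structure persists, and the complementary blocks affect neither $\beta$ nor $K$. We discard them and assume that $W_1,\dots,W_{k-1}$ are $d\times d$.

**The top two layers.** Let $u=W_{k-1}\cdots W_1h$, so that $\dot A=W_ku$ and $\dot W_k=Au^\top$. The triple $(\alpha,y,Q)=(\|A\|^2,\,W_k^\top A,\,W_k^\top W_k)$ solves the linear system
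$$\dot\alpha=2u^\top y,\qquad\dot y=\alpha u+Qu,\qquad\dot Q=uy^\top+yu^\top.$$
Define $(p,v)$ by $\dot p=u^\top v$ and $\dot v=pu$, with $p(0)=\sqrt{c_k}$ and $v(0)=0$. The triple $(p^2-\omega_k,\ pv,\ \omega_kI+vv^\top)$ solves the same system with the same initial value. Hence the two triples agree. Since $p^2-\|v\|^2=c_k$ is conserved, we get $\|v\|^2=a$ and $p=\sqrt{c_k+a}$.

**The lower layers.** Put $p_l=\sqrt{c_l+a}$, $v_k=v$, and $v_l=W_l^\top v_{l+1}/p_l$ for $l<k$. We claim that
$$W_l^\top W_l=\omega_lI+v_lv_l^\top,\qquad\|v_l\|^2=a.$$
This holds for $l=k$. Suppose it holds for $l+1$. The matrix $W_{l+1}^\top W_{l+1}-W_lW_l^\top$ is constant along gradient flow [10, 11], and initially it equals $(\omega_{l+1}-\omega_l)I$. Therefore $W_l=(\omega_lI+v_{l+1}v_{l+1}^\top)^{1/2}O$ for an orthogonal matrix $O$. Then $v_l=O^\top v_{l+1}$, and the claim follows.

Let $y_l=W_l^\top\cdots W_k^\top A$ and $K_l=\frac{\partial y_l}{\partial\theta}\frac{\partial y_l}{\partial\theta}^\top$. We have
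$$K_k=p_k^2I+v_kv_k^\top,\qquad K_l=\|y_{l+1}\|^2I+W_l^\top K_{l+1}W_l.$$
Downward induction gives
$$y_l=(p_l\cdots p_k)\,v_l,\qquad K_l=(p_l\cdots p_k)^2\Big(I+\sum_{j\ge l}p_j^{-2}\,v_lv_l^\top\Big).$$
Taking $w=v_1$ gives the first three formulas. Differentiating $\beta=\psi w$ gives $\dot\beta=\psi(I+\kappa ww^\top)\dot w$. Comparing with $\dot\beta=Kh$ gives $\dot w=\psi h$. ∎

### A.2 Proofs of Lemmas 3.2 and 3.3

*Proof of Lemma 3.2.* Since $\rho$ is ordered and $\bar\rho\ge0$ is its mean, there is an index $j\ge1$ such that $\rho_i>\bar\rho$ exactly when $i>j$. Thus $(g_i-g_j)(\rho_i-\bar\rho)\le0$ for every $i$. Multiply by $m_i$ and sum. ∎

*Proof of Lemma 3.3.* Let $q=1/\psi$. It is positive and nonincreasing on $[0,s]$. Solving (5) gives $w_i(s)=\lambda_i\beta_i^*e^{-\lambda_is}\int_0^se^{\lambda_iu}q(u)\,du$. Integration by parts then gives
$$\rho_i(s)=\frac{q(0)+\int_0^se^{\lambda_iu}q'(u)\,du}{\int_0^se^{\lambda_iu}q(u)\,du}.$$
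The numerator is nonincreasing in $\lambda_i$, and the denominator is positive and increasing in $\lambda_i$. So $\rho(s)$ is ordered.

Apply Lemma 3.2 with $m_i=\kappa w_i^2$, for which $\bar\rho=\gamma/\mu$. The choice $g=\phi$ gives $\langle\phi\rho\rangle\le\gamma/\mu$. The choice $g=\lambda$ gives $\langle\lambda\rho\rangle\le\bar\lambda\gamma$. By (3), $T\le(1+\mu)\bar\lambda\gamma\le\nu\gamma$. ∎

### A.3 Proof of Theorem 1

**Update rules.** Let $\pi_l=1/(\kappa(c_l+a))$, which is a probability vector, and let $b=\sum_l\pi_l^2\in(0,1]$. Then $b\mu=\sum_l\pi_l\frac a{c_l+a}<1$. From $a'=2\gamma/\kappa$ we obtain
$$\kappa'=-2b\gamma\kappa,\qquad\mu'=2\gamma(1-b\mu),\qquad b'=-4\gamma\Big(\sum_l\pi_l^3-b^2\Big). \tag{6}$$
By (5), $\rho_i+\lambda_i=\lambda_i\beta_i^*/(\psi w_i)$. Differentiating this identity and the weights $\kappa w_i^2$ gives
$$\rho_i'=-(\rho_i+\lambda_i)(\rho_i+\gamma),\qquad\langle g\rangle'=\langle g'\rangle+2\langle(\rho-b\gamma)g\rangle. \tag{7}$$
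In particular,
$$\gamma'=\langle\rho^2\rangle-(1+2b)\gamma^2-T. \tag{8}$$

Put $N=\langle\phi^2\rangle$ and $V=\langle(\phi-1/\mu)^2\rangle=N-1/\mu\ge0$. We have $\phi_i'=-(\nu'/\nu)\phi_i(1+\phi_i)$. Differentiating $\langle\phi\rangle=1$ therefore gives
$$\frac{\nu'}\nu=\frac{2(\langle\phi\rho\rangle-b\gamma)}{1+N}. \tag{9}$$

**Statement 1.** For small $s>0$, all $\rho_i$ are positive, so $\gamma>0$. Suppose $\gamma$ has a first zero $s_0>0$. Then $\gamma'(s_0)\le0$.

Lemma 3.3 gives $T\le0$ at $s_0$, so (8) gives $\gamma'\ge\langle\rho^2\rangle$ there. This is positive, because a nonconstant solution of the smooth autonomous system (5) cannot reach an equilibrium in finite time. We have a contradiction. Hence $a'>0$ for all $s>0$, and (1) gives $D^\top F<0$.

**Reduction of Statements 2 and 3.** Define
$$\vartheta=\frac{(1+b)\mu}{1+\mu}\in(0,1).$$
By (6), $\big(\log\frac{\psi^2}{1+\mu}\big)'=2\vartheta\gamma>0$. By (3), $\Lambda=\max\{\psi^2\nu,\ \psi^2\|\Sigma\|\}$. The second entry of this maximum satisfies Statements 2 and 3, and both statements are preserved by taking a maximum. It remains to prove them for $\psi^2\nu$.

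**Statement 3.** Use (9), Lemma 3.3 and $N\ge1/\mu>b$:
$$\frac{\nu'}{\nu}\le\frac{2\gamma(1/\mu-b)}{1+1/\mu}=\frac{\mu'}{1+\mu}.$$
So $\nu/(1+\mu)$ is nonincreasing.

**Statement 2.** Since $\vartheta(1+1/\mu)=1+b$, we have
$$B:=\vartheta(1+N)-b=1+\vartheta V\ge1.$$
By (9),
$$\Big(\log\frac{\psi^2\nu}{1+\mu}\Big)'=2\vartheta\gamma+\frac{\nu'}{\nu}=\frac{2G}{1+N},\qquad G:=\langle\phi\rho\rangle+B\gamma. \tag{10}$$
For small $s>0$, all $\rho_i$ are positive, so $G>0$. It suffices to show that $G'>0$ at any zero of $G$.

At such a zero, $\langle\phi\rho\rangle=-B\gamma$ and $\phi'=2\vartheta\gamma\phi(1+\phi)$. Using (7) and the identity $\lambda\phi=\nu\phi-\lambda$, we find
$$\begin{aligned}
\langle\phi\rho\rangle'&=\langle\phi\rho^2\rangle+2\vartheta\gamma\langle\phi^2\rho\rangle+(1+2b-2\vartheta)B\gamma^2+(B-1)\nu\gamma+T,\\
N'&=2\langle\phi^2\rho\rangle+(4\vartheta-2b)\gamma N+4\vartheta\gamma\langle\phi^3\rangle.
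\end{aligned}$$
Substitute these and (8) into $G'=\langle\phi\rho\rangle'+B\gamma'+B'\gamma$:
$$\begin{aligned}
G'={}&\big\langle\phi(\rho+2\vartheta\gamma\phi)^2\big\rangle+(B-1)(\nu\gamma-T)+4\vartheta^2N\gamma^2\\
&+B\langle\rho^2\rangle-(2\vartheta B+2b\vartheta N)\gamma^2+\gamma\big(\vartheta'(1+N)-b'\big).
\end{aligned} \tag{11}$$
The first line is nonnegative, by $\phi>0$ and Lemma 3.3. We bound the three terms of the second line in turn.

*First term.* We have $\langle(1/\mu-\phi)\rho\rangle=(1+1/\mu+\vartheta V)\gamma>0$. The Cauchy–Schwarz inequality therefore forces $V>0$ and gives
$$V\langle\rho^2\rangle\ge(1+1/\mu+\vartheta V)^2\gamma^2\ge4(1+1/\mu)\vartheta V\gamma^2.$$
Hence $B\langle\rho^2\rangle\ge(4+4b)B\gamma^2$.

*Second term.* Since $\vartheta<1$ and $\vartheta N\le B+b\le2B$, this term is at least $-(2+4b)B\gamma^2$.

*Third term.* Since $\sum\pi_l^3\le b$, (6) gives $b'\ge-4\gamma b(1-b)\ge-\gamma$. Since $\mu'>0$, we also have $\vartheta'\ge\vartheta b'/(1+b)$. Thus
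$$\gamma\big(\vartheta'(1+N)-b'\big)\ge\gamma b'\,\frac{B-1}{1+b}\ge-B\gamma^2.$$

Adding the three bounds in (11) gives $G'\ge B\gamma^2>0$. ∎

### A.4 Proofs of Corollary 3.1 and Proposition 3.1

*Proof of Corollary 3.1.* The error $e=\beta^*-\beta$ lies in $E$, and $K\succeq\psi(0)^2I$. Therefore
$$\frac d{dt}\,e^\top\Sigma e=-2h^\top Kh\le-2\psi(0)^2\lambda_r\,e^\top\Sigma e,$$
so $\beta\to\beta^*$. By Lemma 3.1, $\|\beta\|^2=a\psi^2$ and $K=\psi^2I+\kappa\beta\beta^\top$. These formulas identify the limits of $a$ and $\Lambda$. The rest follows from Theorem 1 and continuity. ∎

*Proof of Proposition 3.1.* If $\Sigma=\lambda I$, then $\Lambda=\lambda\psi^2(1+\mu)$, so the upper bound is attained.

For the lower bound, let $\Sigma$ have rank two, with nonzero eigenvalues $\lambda_1>\lambda_2$. Choose $\beta_1^*,\beta_2^*>0$ with $\|\beta^*\|^2=a_0\psi(a_0)^2$. Then $a\to a_0$ and $\Lambda=\psi^2\nu$.

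At its limit point, the planar system (5) has Jacobian $-\Sigma(I+\kappa ww^\top)$. The eigenvalues are $-\nu$ and $-\tilde\nu$, where $\nu>\lambda_1>\tilde\nu>\lambda_2$ are the roots of (2). Put $\tilde\phi_i=\lambda_i/(\tilde\nu-\lambda_i)$.

A nonconstant trajectory converging to a smooth planar node with distinct eigenvalues becomes tangent to an eigenvector. Since $\langle\rho/\gamma\rangle=1$, it follows that $\rho/\gamma$ tends to $\phi$ or to $\tilde\phi$, evaluated at the limit point. The first option contradicts Lemma 3.3, because $\phi_1>\phi_2>0$. So $\rho/\gamma\to\tilde\phi$. In particular, $\rho_1$ is eventually negative.

The identity $(\nu-\tilde\nu)\phi\tilde\phi=\tilde\nu\tilde\phi-\nu\phi$ gives $\langle\phi\tilde\phi\rangle=-1$. By (10), the gap in the lower bound of (4) is
$$\frac{\kappa G}{(1+N)\gamma}\ \longrightarrow\ \frac{\kappa(B-1)}{1+N}=\frac{\kappa\vartheta V}{1+N}\qquad(s\to\infty).$$
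Now let $\beta_2^*\to0$ with $\|\beta^*\|$ fixed. At the limit point, $w_2\to0$ and $\nu\to\lambda_1(1+\mu)$. Hence $\phi_1\to1/\mu$, $\phi_2$ stays bounded, and $V\to0$. ∎

## B Proofs for Section 4

### B.1 Proof of Theorem 2

Theorem 1 shows that (a) implies (b) and (c). Suppose (a) fails.

**Choice of the inputs.** Choose a nonzero vector $z$ that is not an eigenvector of $K_0$. Let $y$ be the component of $z$ orthogonal to $K_0z$. After rescaling both vectors,
$$z^\top K_0z=y^\top K_0y=1,\qquad y^\top K_0z=0,\qquad y^\top z>0.$$
Set $\Sigma=K_0^{-1}+zz^\top-\frac12yy^\top$. The matrix $\Sigma K_0$ has the simple eigenvalue $2$ with eigenvector $z$, and the simple eigenvalue $1/2$ with eigenvector $y$. All its other eigenvalues equal $1$. In particular, $\Sigma$ is positive definite.

Take $\beta^*=\epsilon v$, with $v$ to be chosen, and write $\beta=\epsilon u$ and $h=\epsilon g$. Since $K=\|A\|^2I+W^\top W$, the flow becomes
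$$\dot g=-\Sigma Kg,\qquad\dot K=\epsilon^2H(u,g),\qquad u=v-\Sigma^{-1}g,\qquad g(0)=\Sigma v, \tag{12}$$
where $H(u,g)=2(u^\top g)I+ug^\top+gu^\top$. This system also makes sense at $\epsilon=0$. By (1), $\frac d{dt}\|A\|^2=-\frac4nD^\top F=2\epsilon^2u^\top g$.

**An anomaly point.** The vectors $y$ and $z$ are independent, so we can choose $v$ with $y^\top v=1$ and $(z^\top v)(z^\top y)=-2\|z\|^2$. At $\epsilon=0$, we have $u\to v$ and $e^{t/2}g\to y/2$ as $t\to\infty$. Therefore
$$e^{t/2}\,u^\top g\to\tfrac12,\qquad e^{t/2}\,z^\top H(u,g)z\to-\|z\|^2.$$
Fix a time at which the first quantity is positive and the second is negative.

For small $\epsilon>0$, the top eigenvalue of $\Sigma K$ at this time is simple, with an eigenvector $z_\epsilon\to z$. Its derivative is
$$\dot\Lambda=\epsilon^2\,\frac{z_\epsilon^\top H(u,g)z_\epsilon}{z_\epsilon^\top\Sigma^{-1}z_\epsilon}.$$
By continuity in $\epsilon$, we get $\dot\Lambda<0<\frac d{dt}\|A\|^2$. So (b) fails.

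**Leaving the ball.** Now take $v=K_0(z+\tau y)$ with $|\tau|\le1$. Initially $K\succeq0.5\,\Sigma^{-1}$. As long as $K\succeq0.4\,\Sigma^{-1}$, differentiating $g^\top\Sigma^{-1}g$ gives $\|g\|=O(e^{-0.4t})$, and then (12) gives $\|K-K_0\|=O(\epsilon^2)$. For small $\epsilon$, these bounds therefore hold for all time, uniformly in $\tau$.

It follows that $K$ has a limit $K_\infty$, continuous in $(\epsilon,\tau)$, with $\|K_\infty-K(t)\|=O(\epsilon^2e^{-0.4t})$. For small $\epsilon$, the least eigenvalue $\sigma$ of $\Sigma K_\infty$ is below $0.6$, and the others exceed $0.9$. Let $y_\infty$ be an eigenvector for $\sigma$, chosen continuously in $(\epsilon,\tau)$ and equal to $y$ at $\epsilon=0$.

Write $\dot g=-\Sigma K_\infty g+\Sigma(K_\infty-K)g$. The last term is $O(e^{-0.8t})$, and $\Sigma K_\infty$ is self-adjoint for the inner product defined by $\Sigma^{-1}$. Variation of constants in its eigenbasis gives
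$$e^{\sigma t}g(t)\to\frac{y_\infty^\top v+\epsilon^2J}{y_\infty^\top\Sigma^{-1}y_\infty}\,y_\infty,\qquad J=\int_0^\infty e^{\sigma t}\,y_\infty^\top\Big(\int_t^\infty H(u,g)\,dt'\Big)g(t)\,dt. \tag{13}$$
By dominated convergence, $J$ is continuous in $(\epsilon,\tau)$.

At $\epsilon=\tau=0$, the solution is $g=2e^{-2t}z$ and $u=(1-e^{-2t})K_0z$. Since $y^\top H(K_0z,z)z=3y^\top z>0$, we have $J(0,0)>0$. Choose $\tau_0>0$ such that $J>0$ for $|\tau|\le\tau_0$ and all small $\epsilon$.

At $\epsilon=0$ we have $y_\infty^\top v=\tau$. So for small $\epsilon>0$, the function $y_\infty^\top v+\epsilon^2J/2$ changes sign between $\tau=-\tau_0$ and $\tau=\tau_0$. Choose $\tau$ at which it vanishes. Since $u\to v$, (13) gives
$$e^{\sigma t}\,u^\top g\to-\frac{\epsilon^4J^2}{4\,y_\infty^\top\Sigma^{-1}y_\infty}<0.$$
Thus $D^\top F>0$ for all large $t$, and (c) fails. ∎

### B.2 Proof of Theorem 3

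**Update rule.** In this proof, $\Sigma$, $\lambda_i$ and $h$ denote the original quantities multiplied by $\eta$. Let $\hat A=A(0)/\|A(0)\|$. GD preserves the form $A=p\hat A$, $W=\hat Aw^\top$ with $w\in E$, and
$$p_+=p+w^\top h,\qquad w_+=w+ph,\qquad h=\Sigma(\beta^*-pw).$$
Subscripts $-$ and $+$ on these variables refer to times $t-1$ and $t+1$, and plain symbols refer to time $t$. Define
$$\ell=\max_{0\ne x\in E}\frac{p^2\|x\|^2+(w^\top x)^2}{x^\top\Sigma^{-1}x}, \tag{14}$$
with the inverse taken on $E$. This is the top eigenvalue of $\Sigma(p^2I+ww^\top)$ on $E$, and $\eta\Lambda=\max\{\ell,\ p^2\|\Sigma\|\}$. In particular, $\ell\le1$ and $p^2\lambda_i\le1$ up to time $t_0$.

We prove the following properties by induction on $1\le t\le t_0$:

1. All $w_i$ are positive, and the sequence $(h_i/w_i)$ is ordered.
2. $w^\top h>0$.
3. $\|w\|\le p$.
4. $\ell_+>\ell$.

They imply the theorem, because $p\,w^\top h=-\frac{2\eta}nD^\top F$.

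Put $\delta=p-p_-=w_-^\top h_-$. The induction hypothesis gives
$$\delta\ge0,\qquad h_-\ne0,\qquad\|w_-\|\le p_-,\qquad\ell\ge\ell_-.$$
These also hold at $t=1$, where $w_-=0$ and $\delta=0$. Define
$$q=\frac{p_-}p\in(0,1],\qquad\delta_1=w^\top h_-=\delta+p_-\|h_-\|^2>\delta.$$
The last change of the predictor is $\Delta=\beta-\beta_-=\delta w+p_-^2h_-$, and $h=h_--\Sigma\Delta$.

**Property 1.** We have $w_i=(1-p_-^2\lambda_i)w_{-,i}+p_-\lambda_i\beta_i^*>0$. Let $\xi_i=h_{-,i}/w_i$. At $t=1$, this sequence is the constant $1/p_-$. At later times, $\xi_i=x_i/(1+p_-x_i)$, where $x_i=h_{-,i}/w_{-,i}$ is ordered and $1+p_-x_i=w_i/w_{-,i}>0$. So $\xi$ is ordered in both cases. Finally,
$$h_i/w_i=(1-p_-^2\lambda_i)\xi_i-\delta\lambda_i.$$
Both $1-p_-^2\lambda_i\ge0$ and $-\delta\lambda_i\le0$ are nondecreasing in $i$. Hence this sequence is ordered too.

**Property 2.** Let $T=w^\top\Sigma\Delta$, so that $w^\top h=\delta_1-T$. Lemma 3.2, applied to $\xi$ with weights $w_i^2$, gives $w^\top\Sigma h_-\le\bar\lambda\delta_1$. Hence
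$$T\le\bar\lambda\big(p^2q^2\delta_1+\|w\|^2\delta\big).$$
By (3), $\bar\lambda(p^2+\|w\|^2)\le\ell\le1$. Since $\delta<\delta_1$, we get $T<\delta_1$, which is Property 2. We also get
$$T\le\ell\,\delta_2,\qquad\delta_2:=\max\{q^2\delta_1,\ \delta\}. \tag{15}$$

**Property 3.** Write $\Delta=\delta w+pq(w-w_-)$. On $\mathbb R\times E$, the map $\Sigma^{1/2}[\,w,\ pI\,]$ has squared norm $\ell\le1$. Therefore
$$\Delta^\top\Sigma\Delta\le\delta^2+\|w-w_-\|^2\le\delta\delta_1+p_-^2\|h_-\|^2=h_-^\top\Delta.$$
It follows that
$$\eta(\mathcal L_--\mathcal L)=h_-^\top\Delta-\tfrac12\Delta^\top\Sigma\Delta\ge\tfrac12\|w-w_-\|^2.$$
In the same step, $p^2-\|w\|^2$ changes by $\delta^2-\|w-w_-\|^2$. Summing over all steps up to time $t$ gives
$$p^2-\|w\|^2\ge\|A(0)\|^2-2\eta\mathcal L(0)\ge0.$$

**Property 4.** For a constant $c>0$, replacing $(p,w,\Sigma,\beta^*)$ by $(p/c,\ w/c,\ c^2\Sigma,\ \beta^*/c^2)$ preserves $h$, $\ell$ and the update rule. We may therefore assume $p=1$ at time $t$. Then $p_-=q$ and $\delta=1-q$. Since $\delta=w_-^\top h_-\le q\|h_-\|$,
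$$q\delta_1=q\delta+q^2\|h_-\|^2\ge q\delta+\delta^2=\delta. \tag{16}$$

Let $z$ be the maximizer in (14), normalized by $w^\top z=1$, which is possible by (2). It satisfies $\Sigma z=\ell z-\Sigma w$. Put $N=\|z\|^2$ and $\zeta=-z^\top h_-$. Property 3 gives
$$N\ge1,\qquad\|w-z\|^2=\|w\|^2-2+N\le N.$$

We first use $z$ as a test vector at time $t-1$. Since $\ell_-\le\ell$ and $z^\top w_-=1+q\zeta$, we have $q^2N+(1+q\zeta)^2\le N+1$. Thus $2q\zeta\le(1-q^2)N\le2\delta N$, and (16) gives
$$\zeta\le N\delta_1. \tag{17}$$

We claim that also
$$(1-q^2)\zeta\le N(\delta_1-\delta_2). \tag{18}$$
This is immediate if $\zeta\le0$, and it follows from (17) if $\delta_2=q^2\delta_1$. In the remaining case, $\zeta>0$ and $\delta_2=\delta$. Since $(w-z)^\top h_-=\delta_1+\zeta$, the Cauchy–Schwarz inequality and (16) give
$$N(\delta_1-\delta)=qN\|h_-\|^2\ge q(\delta_1+\zeta)^2\ge4q\delta_1\zeta\ge4\delta\zeta\ge(1-q^2)\zeta.$$
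This proves (18).

The eigenvector equation gives $z^\top h=-(1-q^2\ell)\zeta-\ell\delta+T$. Using $N\ge1$, (15), (17) and (18),
$$\begin{aligned}
(Nw+z)^\top h&=N\delta_1-(N-1)T-\ell\delta-(1-q^2\ell)\zeta\\
&\ge N(\delta_1-\ell\delta_2)-(1-q^2\ell)\zeta\\
&=(1-\ell)(N\delta_1-\zeta)+\ell\big[N(\delta_1-\delta_2)-(1-q^2)\zeta\big]\ \ge\ 0.
\end{aligned}$$

Finally, we use $z$ as a test vector at time $t+1$. The numerator in (14) becomes
$$N(1+w^\top h)^2+(1+z^\top h)^2\ge N+1+2(Nw+z)^\top h+N(w^\top h)^2>N+1.$$
Hence $\ell_+>\ell$, and the induction is complete. ∎

### B.3 Proof of Proposition 4.1

Take $n=d=1$, with input and label equal to $1$. Fix $1<\tau<\min\{C,2\}$. Let $p_0=\|A(0)\|$ be large, and set $\eta=\tau/(2p_0^2)$. The scale condition holds. The update rule gives
$$p(1)=p_0,\qquad w(1)=\frac\tau{p_0},\qquad p(2)=p_0-\frac{\tau^2(\tau-1)}{p_0^3},\qquad w(2)=(2-\tau)\,w(1).$$
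Here $\Lambda=2(p^2+w^2)$. For large $p_0$, both $\eta\Lambda(0)=\tau$ and $\eta\Lambda(1)=\tau(1+\tau^2/p_0^4)$ are below $C$. Also $0<p(2)<p(1)$ and $0<w(2)<w(1)$. So both $\|A\|$ and $\Lambda$ decrease from time $1$ to time $2$. ∎
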